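\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\List}{\textup{\textsc{List}}}
\newcommand{\Batch}{\textup{\textsc{Batch}}}

\title{Generating clause sequences of an arbitrary CNF formula\\ with polynomial delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A clause sequence, or signature, of a CNF formula with $m$ clauses in $n$ variables is the binary vector formed by the values of the clauses under some truth assignment. B\'erczi et al.\ proved that the signatures can be generated in incremental polynomial time if the size of the clauses is bounded by a constant. For unrestricted formulas, an algorithm of Boufkhad et al.\ finds them in total time quadratic in their number.

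We show that the signatures of every CNF can be generated with polynomial delay, with no assumption on the size of the clauses or on the tractability of the formula. The algorithm is deterministic, has delay $O(m^2n(m+n))$, and outputs with each signature the exact number of assignments producing it. It may use exponential space. A randomized variant also outputs one such assignment for each signature, and has polynomial delay with probability at least $1-2^{-n}$. The deterministic result extends to variables with explicitly listed finite domains.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A truth assignment divides the clauses of a CNF into satisfied and falsified ones. Motivated by the evaluation of well-designed pattern trees in databases \cite{KPS16}, Kr\"oll asked how efficiently all divisions that arise in this way can be listed when the clauses have bounded size \cite[Problem 4.7]{Dagstuhl}. The difficulty is that a solution cannot be recognized easily: deciding whether ``all clauses are satisfied'' belongs to the list is the satisfiability problem.

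Formally, let $\Phi=C_1\wedge\dots\wedge C_m$ be a CNF in variables $x_1,\dots,x_n$, where $m,n\geq 1$. The \emph{signature} of an assignment $\bm a\in\{0,1\}^n$ is $\sigma_\Phi(\bm a)=(C_1(\bm a),\dots,C_m(\bm a))$, and $\bm a$ is a \emph{witness} of this signature. The \emph{multiplicity} of a signature is the number of its witnesses. Throughout, $k$ denotes the number of distinct signatures of $\Phi$. The \emph{dimension} of $\Phi$ is the largest size of a clause. For example,
\begin{equation}\label{eq:example}
(x_1\vee x_2)\wedge(\bar x_2\vee x_3)\wedge(\bar x_1\vee\bar x_3)\wedge x_3
\end{equation}
has six signatures. Two of them, $(1,1,0,1)$ and $(1,0,1,0)$, have multiplicity two, and the other four have multiplicity one.

\begin{center}
\fbox{\begin{minipage}{0.7\textwidth}
\underline{\textsc{Generation of signatures} ($GS(\Phi)$)}

\smallskip
\textbf{Input:} A CNF $\Phi$.

\textbf{Output:} Every signature of $\Phi$, exactly once.
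\end{minipage}}
\end{center}

An algorithm for this problem runs in \emph{total polynomial time} if its running time is polynomial in $m$, $n$ and $k$. It runs in \emph{incremental polynomial time} if, in addition, for every $t\leq k$ the first $t$ outputs appear within time polynomial in $m$, $n$ and $t$. It has \emph{polynomial delay} if the time before the first output, between consecutive outputs, and after the last output is polynomial in $m$ and $n$ alone.

\paragraph{Previous work}
B\'erczi, Boros, \v{C}epek, Elbassioni, Ku\v{c}era and Makino \cite{BBCEKM} answered Kr\"oll's question. Their main theorem gives a total time bound of $O(dm^2nk^{\binom d2})$ for CNFs of dimension $d$, and their algorithm is incrementally polynomial for fixed $d$. They obtained polynomial delay for tractable families, where satisfiability is polynomially decidable even after deleting clauses and fixing variables. They also showed that the minimal signatures of any CNF can be generated with polynomial delay, whereas generating the maximal ones is NP-hard. Later, Creignou, Defrain, Olive and Vilmin \cite{CDOV} gave a polynomial delay algorithm for the signatures of XOR-CNFs, and Defrain, Jazeron and Makino \cite{DJM} proved that generating maximal signatures remains hard for Horn CNFs.

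The closest earlier result for unbounded dimension comes from network verification. Boufkhad, Linguaglossa, Mathieu, Perino and Viennot \cite[Theorem 1]{BLMPV} compute the atoms of the field of sets generated by $m$ subcubes of $\{0,1\}^n$. For the subcubes on which the clauses are false, the atoms correspond to the signatures. Their algorithm thus solves $GS(\Phi)$ for every CNF in $O(mnk^2)$ total time. They reach a linear dependence on $k$ when every point lies in $O(\log m)$ of the subcubes. Their method is to add the sets one at a time and to recognize the empty atoms by computing cardinalities, and we follow them in both respects.

The number $k$ also appears as the \emph{ps-value} in the work of S{\ae}ther, Telle and Vatshelle \cite{STV}. They solve \#SAT and MAX-SAT given a branch decomposition in which the formulas induced by all cuts have small ps-value. To our knowledge, neither polynomial delay nor total time $k\cdot\mathrm{poly}(m,n)$ was known for $GS(\Phi)$, even in dimension three.

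\paragraph{Our results}
We prove that $GS(\Phi)$ can be solved deterministically with delay $O(m^2n(m+n))$ for every CNF, and that each signature can be output with its multiplicity (Theorem~\ref{thm:delay}). This strengthens the main theorem of \cite{BBCEKM} in two ways: incremental polynomial time becomes polynomial delay, and the bound on the dimension is removed. If only total time matters, then $O(mn(m+n)k)$ suffices (Theorem~\ref{thm:total}). For a CNF of dimension $d$ in which every variable occurs, this is $O(dm^2nk)$. Hence both the exponent $\binom d2$ of \cite{BBCEKM} and the exponent $2$ of \cite{BLMPV} drop to $1$. Our algorithms store the signatures, so they may need exponential space.

The quadratic term in \cite{BLMPV} comes from a M\"obius inversion over all comparable pairs of candidates. We replace it by a recurrence that handles one variable at a time, in the spirit of Yates's algorithm and its trimmed versions \cite{BHKK}. The new point is that all nonzero intermediate values are indexed by actual signatures of $\Phi$, and that each of them is used in at most two values of the next level.

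The deterministic algorithm does not produce witnesses. We give an always correct randomized variant that does, and whose delay is polynomial with probability at least $1-2^{-n}$ (Theorem~\ref{thm:witness}). Finally, we extend the deterministic result to variables with explicitly listed finite domains (Theorem~\ref{thm:multi}).

\paragraph{Organization}
Section~\ref{sec:count} proves the recurrence and uses it to select the signatures from a list of candidates. Section~\ref{sec:general} contains the total time bound and the main theorem. Witnesses are treated in Section~\ref{sec:witness} and multi-valued variables in Section~\ref{sec:multi}. Section~\ref{sec:conc} closes with two open questions.

\section{Multiplicities of signatures}
\label{sec:count}

We write $[m]=\{1,\dots,m\}$ and identify the signature of $\bm a$ with its \emph{zero set}
\[
z(\bm a)=\{i\in[m]\mid C_i(\bm a)=0\}.
\]
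Let $\cS(\Phi)=\{z(\bm a)\mid \bm a\in\{0,1\}^n\}$, so that $k=|\cS(\Phi)|$. Clauses may be repeated or constant. In particular, when we substitute values for some variables, all $m$ clauses keep their indices, and a clause that becomes constant is regarded as containing no literal. Vectors are compared coordinatewise. The first $j$ and the first $j-1$ coordinates of $\bm a$ are denoted by $\bm a_{\leq j}$ and $\bm a_{<j}$, respectively.

We use a random access machine with unit-cost memory access, on which adding two $\ell$-bit integers takes $O(\ell)$ time. Subsets of $[m]$ are stored as bit vectors and families of subsets as binary tries, so a search or an insertion takes $O(m)$ time.

\subsection{A recurrence}

Let $X_j\subseteq[m]$ consist of the indices of the clauses containing $x_j$ or $\bar x_j$. The \emph{base point} of a set $Z\subseteq[m]$ is the vector $\bm b(Z)\in\{0,1\}^n$ given by
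\[
b_j(Z)=1\quad\Longleftrightarrow\quad \bar x_j\in C_i\text{ for some }i\in Z.
\]
If the clauses indexed by $Z$ can be falsified together, then $\bm b(Z)$ is the smallest assignment that does so. It may falsify other clauses as well.

\begin{lemma}\label{lem:base}
The following hold for all $\bm a\in\{0,1\}^n$, $Z\subseteq[m]$ and $j\in[n]$.
\begin{enumerate}[(i)]
\item If $z(\bm a)\cap X_j\neq\emptyset$, then $a_j=b_j(z(\bm a))$.
\item If $Z\subseteq z(\bm a)$ and $\bm a_{<j}=\bm b_{<j}(Z)$, then $\bm b_{<j}(z(\bm a))=\bm b_{<j}(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $b_j(z(\bm a))=1$, then a clause falsified by $\bm a$ contains $\bar x_j$, so $a_j=1$. If $b_j(z(\bm a))=0$ and $z(\bm a)$ meets $X_j$, then a falsified clause contains $x_j$, so $a_j=0$. This proves (i), and the first of these observations also gives $\bm b(z(\bm a))\leq\bm a$.

Base points are monotone with respect to inclusion. Hence $Z\subseteq z(\bm a)$ implies
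\[
\bm b(Z)\leq\bm b(z(\bm a))\leq\bm a.
\]
In (ii) the two outer vectors agree in the first $j-1$ coordinates, so the middle one agrees with them there.
\end{proof}

For later use we count assignments with weights. Let $w_1,\dots,w_n$ be elements of a commutative ring, with the convention $0^0=1$. Only Section~\ref{sec:witness} needs anything other than the integer weights $w_1=\dots=w_n=1$, which we call the \emph{unweighted case}. For $0\leq j\leq n$ and $Z\subseteq[m]$, define
\begin{equation}\label{eq:N}
N_j(Z)=\sum_{\substack{\bm a:\ z(\bm a)=Z\\ \bm a_{\leq j}=\bm b_{\leq j}(Z)}}\ \prod_{\ell>j}w_\ell^{a_\ell}.
\end{equation}
In the unweighted case, $N_j(Z)$ counts the witnesses of $Z$ that agree with its base point in the first $j$ coordinates, and $N_0(Z)$ is the multiplicity of $Z$. For any weights, $N_j(Z)=0$ whenever $Z\notin\cS(\Phi)$, and
\begin{equation}\label{eq:start}
N_n(Z)=\begin{cases}1&\text{if }z(\bm b(Z))=Z,\\0&\text{otherwise.}\end{cases}
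\end{equation}

\begin{lemma}\label{lem:rec}
Let $j\in[n]$ and $Z\subseteq[m]$. If $Z\cap X_j\neq\emptyset$, then
\begin{equation}\label{eq:rec1}
N_{j-1}(Z)=w_j^{\,b_j(Z)}N_j(Z).
\end{equation}
If $Z\cap X_j=\emptyset$, then
\begin{equation}\label{eq:rec2}
N_{j-1}(Z)=N_j(Z)+w_j\sum_{Y\in\cF_j(Z)}(-1)^{b_j(Y)}N_j(Y),
\end{equation}
where $\cF_j(Z)=\{Y\subseteq[m]\mid Y\setminus X_j=Z\text{ and }\bm b_{<j}(Y)=\bm b_{<j}(Z)\}$.
\end{lemma}
\begin{proof}
Put $\bm p=\bm b_{<j}(Z)$. For $v\in\{0,1\}$ and $Y\subseteq[m]$, let $A_v(Y)$ be the sum of $\prod_{\ell>j}w_\ell^{a_\ell}$ over all assignments with $\bm a_{<j}=\bm p$, $a_j=v$ and $z(\bm a)=Y$. Splitting the sum that defines $N_{j-1}(Z)$ according to $a_j$ gives
\begin{equation}\label{eq:split}
N_{j-1}(Z)=A_0(Z)+w_jA_1(Z).
\end{equation}
By \eqref{eq:N} and Lemma~\ref{lem:base}(i), every $Y$ with $\bm b_{<j}(Y)=\bm p$ and $Y\cap X_j\neq\emptyset$ satisfies
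\begin{equation}\label{eq:oneside}
A_v(Y)=\begin{cases}N_j(Y)&\text{if }v=b_j(Y),\\0&\text{otherwise.}\end{cases}
\end{equation}
Taking $Y=Z$ proves \eqref{eq:rec1}.

Now suppose that $Z\cap X_j=\emptyset$. Then $b_j(Z)=0$, and so $A_0(Z)=N_j(Z)$. It remains to determine $A_1(Z)$. Consider the assignments with
\[
\bm a_{<j}=\bm p\qquad\text{and}\qquad z(\bm a)\setminus X_j=Z.
\]
Flipping $a_j$ affects no clause outside $X_j$. It therefore preserves these two conditions, and it also preserves the product $\prod_{\ell>j}w_\ell^{a_\ell}$. Moreover, each such assignment has $z(\bm a)\in\cF_j(Z)$ by Lemma~\ref{lem:base}(ii). Grouping the assignments by their zero sets, we obtain
\[
\sum_{Y\in\cF_j(Z)}A_0(Y)=\sum_{Y\in\cF_j(Z)}A_1(Y).
\]
The set $Z$ belongs to $\cF_j(Z)$. Every other member meets $X_j$, so \eqref{eq:oneside} applies to it. Consequently,
\[
A_1(Z)=A_0(Z)+\sum_{Y\in\cF_j(Z)\setminus\{Z\}}\bigl(A_0(Y)-A_1(Y)\bigr)
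=\sum_{Y\in\cF_j(Z)}(-1)^{b_j(Y)}N_j(Y).
\]
Substituting this into \eqref{eq:split} proves \eqref{eq:rec2}.
\end{proof}

For the formula \eqref{eq:example}, we have $X_1=\{1,3\}$, $X_2=\{1,2\}$ and $X_3=\{2,3,4\}$, and the unweighted values are as follows.
\[
\begin{array}{c|cccccc}
Z&\emptyset&\{1\}&\{3\}&\{4\}&\{1,4\}&\{2,4\}\\
\bm b(Z)&000&000&101&000&000&010\\\hline
N_3&0&0&1&0&1&1\\
N_2&0&1&1&0&1&1\\
N_1&1&1&2&0&1&1\\
N_0&1&1&2&1&1&2
\end{array}
\]
For instance, \eqref{eq:rec2} gives $N_0(\emptyset)=N_1(\emptyset)+\bigl(N_1(\emptyset)+N_1(\{1\})-N_1(\{3\})\bigr)=1$.

\subsection{Filtering a list of candidates}

\begin{lemma}\label{lem:filter}
Given $\Phi$ and a family $\cK$ of subsets of $[m]$ with $\cK\supseteq\cS(\Phi)$, one can compute $N_0(Z)$ for all $Z\in\cK$ using $O(n(m+n)|\cK|)$ time and $O(n|\cK|)$ ring operations. Each ring operation is an addition, a subtraction, or a multiplication by some $w_j$. In particular, $\cS(\Phi)$ and all multiplicities can be found in $O(n(m+n)|\cK|)$ time.
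\end{lemma}
\begin{proof}
For each $Z\in\cK$, compute $\bm b(Z)$ and then $N_n(Z)$ from \eqref{eq:start}. This takes $O(mn)$ time per set.

For $j=n,\dots,1$, we pass from $N_j$ to $N_{j-1}$ by Lemma~\ref{lem:rec}. Sets outside $\cK$ contribute zero to \eqref{eq:rec2}. A set $Y\in\cK$ belongs to $\cF_j(Z)$ for at most one $Z$, namely $Z=Y\setminus X_j$. Hence all the sums in \eqref{eq:rec2} can be formed in a single pass over $\cK$. For each $Y$, look up $Z=Y\setminus X_j$. If $Z\in\cK$ and $\bm b_{<j}(Y)=\bm b_{<j}(Z)$, add $(-1)^{b_j(Y)}N_j(Y)$ to an accumulator attached to $Z$. A second pass evaluates \eqref{eq:rec1} or \eqref{eq:rec2} for each member of $\cK$. One level thus costs $O(m+n)$ time and $O(1)$ ring operations per member.

In the unweighted case, the numbers $N_j(Y)$ for distinct $Y$ count disjoint sets of assignments. Every accumulator therefore stays at most $2^n$ in absolute value, and each ring operation takes $O(n)$ time. Finally, $Z$ is a signature exactly when $N_0(Z)>0$.
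\end{proof}

\section{CNFs of arbitrary dimension}
\label{sec:general}

\subsection{Total time}

Lemma~\ref{lem:filter} needs a short list that contains every signature. As in \cite{BLMPV}, we obtain one from the formula with one clause fewer. We include a threshold at which the computation may be abandoned.

\begin{theorem}\label{thm:total}
There is a deterministic algorithm $\List(\Phi,t)$ that, for any CNF $\Phi$ and any $t\in\{1,2,\dots\}\cup\{\infty\}$, runs in $O(mn(m+n)\min\{k,t\})$ time. If $k\leq t$, it returns all signatures of $\Phi$ with their multiplicities. Otherwise it reports that $k>t$.
\end{theorem}
\begin{proof}
Let $\Phi_i=C_1\wedge\dots\wedge C_i$, regarded as a formula in all $n$ variables, and let $\cS(\Phi_0)=\{\emptyset\}$. Since $\cS(\Phi_i)=\{Z\cap[i]\mid Z\in\cS(\Phi)\}$, we have $|\cS(\Phi_i)|\leq k$ for every $i$. Furthermore, $\cS(\Phi_i)$ is contained in
\[
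\cK_i=\cS(\Phi_{i-1})\cup\{Z\cup\{i\}\mid Z\in\cS(\Phi_{i-1})\}.
\]
For $i=1,\dots,m$, apply Lemma~\ref{lem:filter} to $\Phi_i$ and $\cK_i$. If $|\cS(\Phi_i)|>t$ at some point, stop and report $k>t$. Otherwise return the result of the last application. Each of the at most $m$ applications has $|\cK_i|\leq 2\min\{k,t\}$, which gives the time bound.
\end{proof}

\begin{corollary}
For every CNF with $k$ signatures, the number of satisfying assignments and the optimum values of MAX-SAT and MIN-SAT can be computed in $O(mn(m+n)k)$ time.
\end{corollary}
\begin{proof}
Run $\List(\Phi,\infty)$. The first quantity is $N_0(\emptyset)$. The other two are the maximum and the minimum of $m-|Z|$ over $Z\in\cS(\Phi)$.
\end{proof}

\subsection{Polynomial delay}

Theorem~\ref{thm:total} does not yet bound the delay, since the signatures of $\Phi$ only appear in the last iteration. To produce some of them early, we look for a restriction of $\Phi$ that has slightly more than a prescribed number of signatures.

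For $I\subseteq[m]$, let $\cS_I=\{Z\in\cS(\Phi)\mid Z\supseteq I\}$. If the clauses indexed by $I$ cannot be falsified together, which is easily checked in $O(mn)$ time, then $\cS_I=\emptyset$. Otherwise, let $\Phi^I$ arise from $\Phi$ by setting all literals of these clauses to zero. An assignment $\bm a$ extends this partial assignment if and only if $z(\bm a)\supseteq I$. Therefore
\begin{equation}\label{eq:restrict}
\cS(\Phi^I)=\cS_I,\ \text{ and each member has the same multiplicity in $\Phi^I$ as in $\Phi$.}
\end{equation}
In particular, one call to $\List$ decides whether $|\cS_I|>t$.

\begin{lemma}\label{lem:batch}
There is a deterministic algorithm $\Batch(\Phi,t)$ that, for any CNF $\Phi$ and positive integer $t$, runs in $O(m^2n(m+n)t)$ time and decides whether $k\leq t$. It returns a set $I\subseteq[m]$ and the family $\cS_I$ with multiplicities, such that $I=\emptyset$ if $k\leq t$, and $t<|\cS_I|\leq mt+1$ otherwise.
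\end{lemma}
\begin{proof}
Call $\List(\Phi,t)$. If $k\leq t$, we are done. Otherwise start with $I=\emptyset$, and for $i=1,\dots,m$ add $i$ to $I$ whenever $|\cS_{I\cup\{i\}}|>t$. The inequality $|\cS_I|>t$ holds throughout.

Let $I$ be the final set, and let $i\notin I$. When $i$ was rejected, the current set $I'\subseteq I$ satisfied $|\cS_{I'\cup\{i\}}|\leq t$. As $\cS_{I\cup\{i\}}\subseteq\cS_{I'\cup\{i\}}$, we also have $|\cS_{I\cup\{i\}}|\leq t$. Now
\[
\cS_I\subseteq\{I\}\cup\bigcup_{i\notin I}\cS_{I\cup\{i\}}
\]
shows that $|\cS_I|\leq mt+1$. By \eqref{eq:restrict}, the call $\List(\Phi^I,mt+1)$ returns $\cS_I$ with the correct multiplicities. Altogether we made at most $m+1$ calls with threshold $t$ and one call with threshold $mt+1$, so the time bound follows from Theorem~\ref{thm:total}.
\end{proof}

The last step is the standard use of a queue to turn a linear incremental time bound into a delay bound; see, e.g., \cite{CS}.

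\begin{theorem}\label{thm:delay}
The signatures of an arbitrary CNF with $m$ clauses in $n$ variables can be generated deterministically, each together with its multiplicity, with delay $O(m^2n(m+n))$.
\end{theorem}
\begin{proof}
Consider the following process, which works in rounds $r=0,1,2,\dots$. Round $r$ calls $\Batch(\Phi,2^r)$. Each returned signature that has not been seen before is recorded in a trie and appended to a queue, together with its multiplicity. The process stops after the first round with $k\leq2^r$. At that point every signature has entered the queue exactly once.

By Lemma~\ref{lem:batch}, we can compute in advance an integer $T=O(m^2n(m+n))$ such that round $r$, including the insertions, takes at most $2^rT$ steps. Thus rounds $0,\dots,r$ take fewer than $2^{r+1}T$ steps, and after them at least $\min\{k,2^r\}$ signatures have entered the queue. For $1\leq s\leq k$, take $r=\lceil\log_2s\rceil$. Since $s\leq2^r<2s$, at least $s$ signatures have entered the queue within the first $4Ts$ steps. Similarly, the process stops within $4Tk$ steps.

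The generation algorithm simulates this process. After every $4T$ simulated steps, it removes the first element of the queue and outputs it. By the preceding paragraph, the queue is nonempty at each of these moments. When the process has stopped, the remaining elements are output one after the other. An output takes $O(m+n)$ time, so the delay is $O(T)$.
\end{proof}

\section{Generating witnesses}
\label{sec:witness}

The recurrence shows that a witness exists without exhibiting one. A witness for one member $Z$ of a batch $\cS_I$ can be found by self-reduction. Fix the variables of $\Phi^I$ one by one, and apply Lemma~\ref{lem:filter} with $\cK=\cS_I$ after each choice to test whether $Z$ is still a signature. Doing this separately for every member gives a deterministic incremental polynomial algorithm, but it takes time quadratic in the size of the batch.

With randomness, all members can be treated at once. We use the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}: if $W\subseteq\{0,1\}^n$ is nonempty and $\bm r$ is uniformly distributed in $\{1,\dots,2n\}^n$, then with probability at least $1/2$ the function $\bm a\mapsto\bm r\cdot\bm a$ has a unique minimizer on $W$. In this case we say that $\bm r$ \emph{isolates} $W$.

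\begin{theorem}\label{thm:witness}
There is a randomized algorithm that, given an arbitrary CNF, always outputs every signature exactly once, together with its multiplicity and a witness. With probability at least $1-2^{-n}$, all its delays are bounded by a fixed polynomial in $m$ and $n$.
\end{theorem}
\begin{proof}
At the start, draw $2n$ independent uniform vectors from $\{1,\dots,2n\}^n$. Call the draw \emph{good} if the witness set of every signature is isolated by at least one of them. Since $k\leq2^n$, the draw fails to be good with probability at most $k2^{-2n}\leq2^{-n}$.

Let $\cS_I$ be a batch returned by $\Batch(\Phi,t)$. The witnesses of its members all agree on the variables fixed in $\Phi^I$, so we may disregard these coordinates. For each drawn vector $\bm r$, apply Lemma~\ref{lem:filter} to $\Phi^I$ and $\cK=\cS_I$ over the ring $\mathbb Z[y]$, with $w_j=y^{r_j}$. For every $Z\in\cS_I$ this yields
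\[
P_Z(y)=\sum_{\bm a:\ z(\bm a)=Z}y^{\bm r\cdot\bm a}.
\]
For each variable $x_\ell$ of $\Phi^I$, repeat the computation with $w_\ell$ replaced by $0$. The result $P_{Z,\ell}(y)$ is the same sum restricted to $a_\ell=0$. The vector $\bm r$ isolates the witness set of $Z$ exactly when the lowest term of $P_Z$ has coefficient $1$. If this term is $y^e$, then the unique minimizer has $a_\ell=0$ if and only if $y^e$ occurs in $P_{Z,\ell}$. This determines a witness. If no drawn vector isolates the witness set of $Z$, we find a witness by exhaustive search.

All polynomials involved have degree at most $2n^2$. As in the unweighted case, their coefficients have $O(n)$ bits, so a ring operation takes $O(n^3)$ time. We apply Lemma~\ref{lem:filter} at most $2n(n+1)$ times, to a family of at most $mt+1$ sets. Hence, if the draw is good, the batch and its witnesses are computed in $t\cdot\mathrm{poly}(m,n)$ time. The proof of Theorem~\ref{thm:delay} then applies with a larger polynomial $T$. If the draw is not good, the queue may be empty at a scheduled output. We skip that output, which affects the delay but not the correctness.
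\end{proof}

\section{Multi-valued CNFs}
\label{sec:multi}

Let each variable $x_j$ range over a nonempty, explicitly listed set $D_j\subseteq[q]$, where $q\geq2$. A \emph{multi-valued clause} has the form $C_i=\bigvee_{j=1}^n(x_j\notin B_{ij})$, where the sets $B_{ij}\subseteq D_j$ are arbitrary and are part of the input. Thus $C_i$ is false exactly on the product set $B_{i1}\times\dots\times B_{in}$. Signatures, multiplicities and zero sets are defined as before. Writing $X_j^v=\{i\in[m]\mid v\in B_{ij}\}$, we have
\begin{equation}\label{eq:inter}
z(\bm a)=X_1^{a_1}\cap\dots\cap X_n^{a_n}.
\end{equation}

\begin{theorem}\label{thm:multi}
The signatures of a multi-valued CNF with $m$ clauses, $n$ variables and explicitly listed domains in $[q]$ can be generated deterministically, with their multiplicities, with delay $O(m^2nq^2(m+n\log q))$.
\end{theorem}
\begin{proof}
We first prove the unweighted part of Lemma~\ref{lem:filter} in this setting, with running time $O(nq^2(m+n\log q)|\cK|)$. For $Z\subseteq[m]$, put $D_j(Z)=\{v\in D_j\mid Z\subseteq X_j^v\}$. By \eqref{eq:inter}, we always have $a_j\in D_j(z(\bm a))$. A candidate for which some $D_j(Z)$ is empty is therefore not a signature, and we remove it from $\cK$. For the remaining candidates, let $b_j(Z)=\min D_j(Z)$.

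If $Z\subseteq z(\bm a)$, then $a_j\in D_j(z(\bm a))\subseteq D_j(Z)$ for all $j$, and so $\bm b(Z)\leq\bm b(z(\bm a))\leq\bm a$. Hence Lemma~\ref{lem:base}(ii) remains true. Define $N_j(Z)$ by \eqref{eq:N} with unit weights. The base points and the values $N_n(Z)$, which are again given by \eqref{eq:start}, take $O(mnq)$ time per candidate.

Fix $j\in[n]$ and suppose that $N_j$ is known on $\cK$. For $Z\in\cK$ and $v\in D_j$, let $A_v(Z)$ be the number of witnesses of $Z$ with $\bm a_{<j}=\bm b_{<j}(Z)$ and $a_j=v$. Then $N_{j-1}(Z)=\sum_{v\in D_j}A_v(Z)$. We have $A_v(Z)=0$ for $v\notin D_j(Z)$, and $A_u(Z)=N_j(Z)$ for $u=b_j(Z)$. For $v\in D_j(Z)\setminus\{u\}$, set $X=X_j^u\cap X_j^v$ and
\[
\cF=\{Y\in\cK\mid Y\cap X=Z\text{ and }\bm b_{<j}(Y)=\bm b_{<j}(Z)\}.
\]
Note that $Z\subseteq X$, so $Z\in\cF$. By Lemma~\ref{lem:base}(ii), the sum $\sum_{Y\in\cF}A_u(Y)$ counts the assignments with $\bm a_{<j}=\bm b_{<j}(Z)$, $a_j=u$ and $z(\bm a)\cap X=Z$. The same holds with $v$ in place of $u$. By \eqref{eq:inter}, changing $a_j$ between $u$ and $v$ preserves $z(\bm a)\cap X$. The two sums are thus equal, which gives
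\begin{equation}\label{eq:multi}
A_v(Z)=N_j(Z)+\sum_{Y\in\cF\setminus\{Z\}}\bigl(A_u(Y)-A_v(Y)\bigr).
\end{equation}

Every $Y$ in this sum properly contains $Z$, so we process $\cK$ in order of decreasing cardinality. Once all values $A_v(Y)$ of a set $Y$ are known, we run through the ordered pairs $(u,v)$ of distinct elements of $D_j$ and look up $Z=Y\cap X_j^u\cap X_j^v$. If
\[
Z\in\cK,\qquad Z\neq Y,\qquad b_j(Z)=u\qquad\text{and}\qquad\bm b_{<j}(Z)=\bm b_{<j}(Y),
\]
then we add $A_u(Y)-A_v(Y)$ to an accumulator attached to the pair $(Z,v)$. When the turn of $Z$ comes, its accumulators hold exactly the sums in \eqref{eq:multi}. All numbers have $O(n\log q)$ bits, so one level takes $O(q^2(m+n\log q)|\cK|)$ time. This proves the claimed version of Lemma~\ref{lem:filter}.

Apart from that lemma, Section~\ref{sec:general} uses the form of the clauses only to construct $\Phi^I$. Here $z(\bm a)\supseteq I$ holds if and only if $a_j\in D_j(I)$ for all $j$. If some $D_j(I)$ is empty, then $\cS_I=\emptyset$. Otherwise we define $\Phi^I$ by restricting every domain $D_j$ to $D_j(I)$, and \eqref{eq:restrict} holds again. The proofs of Theorem~\ref{thm:total}, Lemma~\ref{lem:batch} and Theorem~\ref{thm:delay} now apply with $n(m+n)$ replaced by $nq^2(m+n\log q)$.
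\end{proof}

\begin{corollary}\label{cor:apps}
Each of the following can be generated with polynomial delay, with $n$ part of the input.
\begin{enumerate}[(i)]
\item The distinct unions $U_1\cup\dots\cup U_n$ with $U_j\in\mathcal U_j$, for explicitly listed nonempty families $\mathcal U_1,\dots,\mathcal U_n$ of subsets of $[m]$.
\item The distinct sets $\{i\mid\bm x\in B_i\}$ with $\bm x\in\mathbb R^n$, for closed axis-parallel boxes $B_1,\dots,B_m\subseteq\mathbb R^n$ with rational corners.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), let $X_j^v$ be the complement of the $v$-th member of $\mathcal U_j$. By \eqref{eq:inter}, the zero sets are the complements of the required unions. For (ii), the endpoints of the boxes cut each coordinate axis into at most $4m+1$ points and open intervals. Take these pieces as the domain of the corresponding variable, and let $B_{ij}$ consist of the pieces contained in the $j$-th side of $B_i$.
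\end{proof}

\section{Conclusions}
\label{sec:conc}

We have shown that the signatures of any CNF can be generated with polynomial delay, together with their multiplicities. This is compatible with the NP-hardness of recognizing a signature and the \#P-hardness of computing a single multiplicity, because a prescribed signature may be preceded by exponentially many others.

Two questions remain. First, our algorithm keeps whole families of signatures in memory, both to evaluate the recurrence and to regulate the output. We do not know whether polynomial delay can be combined with polynomial space for arbitrary CNFs, as it can for tractable families by the backtracking method of \cite{BBCEKM}. Second, we do not know whether a witness for every signature can be generated with polynomial delay without using randomness.

\end{document}
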